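# Constrained Markov Decision Processes: The Average Case under Recurrence Conditions

Claude

*Autonomous unpublished manuscript*

## 1. Preface

A sample path constraint requires the long-run average of a cost to stay below a given bound with probability one. Markov decision processes (MDPs) with such constraints have been treated by linear programming (LP) and by Lagrange multipliers. Kurano and Huang [10] proved that a constrained optimal pair of initial distribution and policy exists when the spaces are compact, the data are continuous, and every randomized stationary policy gives a Doeblin chain with one ergodic class. Borel spaces and unbounded rewards are allowed in [12], under continuity and geometric ergodicity hypotheses. Finite models with several ergodic classes are treated in [14] and [4]. The existence theorems of [8], [11] and [16] concern constraints on expected costs. They do not settle the present problem, because an LP solution may mix several ergodic classes and meet the constraints only in the mean.

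In this report we study the problem of [10] on Borel spaces and prove three results.

1. Suppose that feasible processes do not escape to infinity, and that no infinite family of them is mutually singular (Assumption 1). Then, for arbitrary real Borel reward and costs, an optimal pair exists whenever the constraints can be met. An optimal policy also exists for every initial distribution from which they can be met. No compactness, continuity, boundedness or Slater condition is needed. Assumption 1 holds if every randomized stationary policy gives a Doeblin chain, with any number of ergodic classes, or a Harris recurrent chain. It also holds if the law of motion is setwise continuous and one constrained cost has compact sublevel sets, even when some policies are transient. Neither half of it can be omitted.
2. For bounded data, under the Doeblin condition, the optimal value is determined by finitely many linear programs.
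3. If, in addition, the model is compact and continuous, then some optimal pair switches among at most $k+1$ nonrandomized stationary policies on a fixed schedule, where $k$ is the number of constraints.

With several ergodic classes an optimal policy need not be stationary, even in finite models [4].

Decomposition into communicating classes goes back to [2] and [14]. Using better and better policies for longer and longer periods is familiar from finite models [4]; Lemma 3.1 is a version of this idea with stopping times. Part of Proposition 3.1 has a countable-state counterpart in [9]. For time sharing see [1] and [13], and for mixtures of $k+1$ policies under expected criteria see [6] and [7].

## 2. Formulation

The state space $S$ and the action space $A$ are Borel spaces. The set $\Gamma=\{(x,a):a\in A(x)\}$ of admissible pairs is Borel and contains the graph of a Borel map $f_0$. The law of motion $Q(\cdot|x,a)$ is a stochastic kernel. The reward $r$ and the costs $c_1,\dots,c_k$ are real Borel functions on $\Gamma$, and $\alpha\in\mathbb R^k$ is given.

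Policies are Borel, and may be randomized and depend on the history. Let $T(A|S)$ be the set of stochastic kernels $\Phi$ with $\Phi(A(x)|x)=1$. We identify $\Phi$ with its stationary policy and put $P_\Phi(x,\cdot)=\int Q(\cdot|x,a)\Phi(da|x)$.

A *pair* $(\nu,\pi)$ consists of an initial distribution and a policy. It defines the law $P^\pi_\nu$ of the states $X_t$ and actions $\Delta_t$. Stopping times refer to $\mathcal F_t=\sigma(X_0,\Delta_0,\dots,X_t)$. By disintegration, a probability on $\Gamma^\infty$ is the law of some pair if and only if, for every $t$,

$$P(X_{t+1}\in\cdot\mid\mathcal F_t,\Delta_t)=Q(\cdot|X_t,\Delta_t)\quad\text{a.s.}\tag{2.1}$$

For a measure $\mu$ on $\Gamma$, let $\hat\mu$ be its marginal on $S$. If $\hat\mu$ is $\sigma$-finite, choose $\Phi_\mu\in T(A|S)$ with $\mu=\hat\mu\times\Phi_\mu$. We write

$$(h,\mu)=\int h\,d\mu,\qquad \mu Q=\int Q(\cdot|x,a)\,d\mu,\qquad Qh(x,a)=\int h(y)\,Q(dy|x,a).$$

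The norm of a signed measure is its total variation.

Put $c_0=-r$, $c=(c_0,\dots,c_k)$, and

$$\tilde C^i_T=\frac1T\sum_{t<T}c_i(X_t,\Delta_t),\qquad \tilde C^i=\limsup_{T\to\infty}\tilde C^i_T .$$

Thus $\tilde R=-\tilde C^0$ is the lower limit of the average reward. Let $R(\nu,\pi)$ be its essential infimum under $P^\pi_\nu$. Let $U_\alpha$ be the set of pairs with $\tilde C^i\le\alpha_i$ a.s. for $i=1,\dots,k$.

**Problem (A).** Maximize $R(\nu,\pi)$ subject to $(\nu,\pi)\in U_\alpha$.

A solution is a *constrained optimal pair*. We also consider the problem with $\nu$ fixed.

A pair *guarantees* $z\in[-\infty,\infty]^{k+1}$ if $\tilde C^i\le z_i$ a.s. for $i=0,\dots,k$. So a pair is feasible with $R(\nu,\pi)\ge v$ exactly when it guarantees $(-v,\alpha)$. The variables $\tilde C^i$ are unaffected by changing or deleting finitely many steps of a path.

The *occupation measure* of a pair is

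$$\lambda=\sum_{t\ge0}2^{-t-1}P^\pi_\nu\big((X_t,\Delta_t)\in\cdot\big).$$

Two pairs are *singular* if the marginals $\hat\lambda$ of their occupation measures are mutually singular.

Section 3 proves the existence theorem and derives the linear programs. Section 4 describes an optimal pair in the compact case.

## 3. Existence of optimal pairs and related linear programs

Fix $b\in[-\infty,\infty]^{k+1}$. The main case is $b=(\infty,\alpha)$, where the pairs guaranteeing $b$ are the feasible pairs.

**Assumption 1.**

(a) Under every pair guaranteeing $b$, and for every Borel $m:S\to[0,\infty)$, we have $\liminf_t m(X_t)<\infty$ a.s.

(b) There is no infinite sequence of mutually singular pairs guaranteeing $b$.

For countable $S$, part (a) says that almost surely some state is visited infinitely often. We use Assumption 1 through Corollary 3.1, and then give conditions that imply it.

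A probability $\lambda$ on $\Gamma$ is *viable* if $\lambda Q\ll\hat\lambda$. For viable $\lambda$ we make the following definitions.

* A Borel set $B\subset S$ is *$\lambda$-absorbing* if $\hat\lambda(B)>0$ and $Q(B|x,a)=1$ for $\lambda$-a.e. $(x,a)$ with $x\in B$. Then $\lambda_B$ denotes $\lambda$ conditioned on $\{x\in B\}$.
* $\lambda$ is *irreducible* if every $\lambda$-absorbing set has $\hat\lambda$-measure one. An absorbing set $B$ is *minimal* if $\lambda_B$ is irreducible.
* $\sigma$ is a *$\lambda$-policy* if, under $(\hat\lambda,\sigma)$, every $(X_t,\Delta_t)$ has a law $\ll\lambda$. An example is $\Phi_\lambda$.
* $\lambda$ *guarantees* $z$ if $(\hat\lambda,\sigma)$ guarantees $z$ for some $\lambda$-policy $\sigma$. Then $\sigma$ guarantees $z$ from $\hat\lambda$-a.e. state.

These notions depend only on the null sets of $\lambda$. We shall use three elementary facts.

**(F1)** Absorbing sets may be changed by $\hat\lambda$-null sets, and a countable intersection of them is absorbing or null. A $\lambda$-policy started from $\hat\lambda$ a.s. never leaves an absorbing set $B$ once it has entered it. Hence $\lambda_B$ is viable and guarantees everything that $\lambda$ does.

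**(F2)** Under a $\lambda$-policy started from $\nu\ll\hat\lambda$, the state at an a.s. finite stopping time has a law $\ll\hat\lambda$. So starting another $\lambda$-policy at such a time, once or along a strictly increasing sequence of times, again gives a $\lambda$-policy. After finitely many switches, the resulting policy guarantees whatever the last one guarantees from $\hat\lambda$.

**(F3)** If $(\nu,\pi)$ guarantees $z$, then its occupation measure $\lambda$ is viable and guarantees $z$, and $\nu\ll\hat\lambda$.

To see (F3), note that $\lambda Q\le2\hat\lambda$ and $\nu\le2\hat\lambda$. Mix the laws of the paths shifted by $t$ steps, with weights $2^{-t-1}$. The mixture satisfies (2.1), has initial law $\hat\lambda$, and guarantees $z$. Its marginal at time $s$ is at most $2^s\lambda$.

**Lemma 3.1.** Let $\lambda$ be viable, and let $b\ge z^1\ge z^2\ge\cdots$ converge to $z$. Let $\sigma_n$ be a $\lambda$-policy guaranteeing $z^n$ from $\hat\lambda$, and let $\tau_n$ be a stopping time that is a.s. finite under $(\hat\lambda,\sigma_n)$. Then there are a.s. finite stopping times $0=T_1<T_2<\cdots$ such that the $\lambda$-policy which starts $\sigma_n$ afresh at $T_n$ guarantees $z$ from $\hat\lambda$. Moreover, each $\sigma_n$ is run past its stopping time $\tau_n$.

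*Proof.* Let $I_n=\{i:z^n_i<\infty\}$; these sets increase with $n$. For $i\in I_n$ put $w^n_i=\max(z^n_i,-n)+1/n$. These real numbers exceed $z_i^n$ and decrease to $z_i$. Hence

$$D_n=\max_{i\in I_n}\ \sup_{T\ge0}\ \sum_{t<T}\big(c_i(X_t,\Delta_t)-w^n_i\big)$$

is a.s. finite under $(\hat\lambda,\sigma_n)$. (Put $D_n=0$ if $I_n$ is empty.) Let $m_n(x)$ be the least integer $m\ge0$ with $P^{\sigma_n}_x(D_n>m)\le2^{-n}$, and put $m_n(x)=0$ on the null set where there is none. The function $m_n$ is Borel.

Given $T_n$, let $T_{n+1}$ be the first time $T>T_n$ at which $\sigma_n$ has run past $\tau_n$ and

$$\tilde C^i_T\le w^n_i\quad(i\in I_n),\qquad m_{n+1}(X_T)\le T/n .\tag{3.1}$$

Suppose $T_n<\infty$ a.s., and consider the policy that keeps $\sigma_n$ forever after $T_n$. By (F2) it guarantees $z^n\le b$. Under it, the first condition in (3.1) holds for all large $T$. By Assumption 1(a), the second holds for infinitely many $T$. So $T_{n+1}<\infty$ a.s.

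The choice of $m_{n+1}$ and the Borel–Cantelli lemma show that, almost surely, for all large $n$,

$$\sum_{T_{n+1}\le t<T}\big(c_i(X_t,\Delta_t)-w^{n+1}_i\big)\le m_{n+1}(X_{T_{n+1}})\le T/n$$

whenever $T_{n+1}\le T\le T_{n+2}$ and $i\in I_n$. Combine this with (3.1) at time $T_{n+1}$ and with $w_i^{n+1}\le w_i^n$. It follows that $\tilde C^i_T\le w^n_i+1/n$ for these $T$. Thus $\tilde C^i\le z_i$ a.s. for every $i$ with $z_i<\infty$. ∎

The next lemma turns accessibility into almost sure arrival. The chain $P_{\Phi_\lambda}$ may be transient, so that policy alone need not suffice.

**Lemma 3.2.** Let $\lambda$ be viable and guarantee $b$. Let $G$ be a Borel set with $\hat\lambda(G\cap B)>0$ for every $\lambda$-absorbing $B$. Then some $\lambda$-policy reaches $G$ almost surely from $\hat\lambda$.

*Proof.* Put $u_0=1_G$. Let $u_{n+1}=1$ on $G$, and for $x\notin G$ let $u_{n+1}(x)$ be the essential supremum of $Qu_n(x,\cdot)$ with respect to $\Phi_\lambda(\cdot|x)$. These functions are Borel, since an essential supremum is a limit of $L^p$ norms. They increase to a function $u$ satisfying

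$$Qu(x,a)\le u(x)\quad\text{for }x\notin G\text{ and }\Phi_\lambda(\cdot|x)\text{-a.e. }a.\tag{3.2}$$

The set $\{u=0\}$ is disjoint from $G$, and by (3.2) it is absorbing or null. So it is null.

Let $L(x)$ be the least $n$ with $u_n(x)\ge u(x)/2$, and let $\gamma_n=2^{-2^{-n}}$. Define a policy $\sigma'$ as follows. For the first $L(X_0)$ steps, if $n$ steps remain and the state is $y\notin G$, draw the action from $\Phi_\lambda(\cdot|y)$ conditioned on the set

$$\{a:Qu_{n-1}(y,a)\ge\gamma_nu_n(y)\},$$

which has positive probability. On $G$ use $\Phi_\lambda$. After these steps, start a $\lambda$-policy guaranteeing $b$.

Then $\sigma'$ is a $\lambda$-policy guaranteeing $b$. Induction on the number of remaining steps, with $\prod_n\gamma_n=1/2$, gives

$$P^{\sigma'}_x\big(X_t\in G\text{ for some }t\le L(x)\big)\ge u(x)/4 .\tag{3.3}$$

Apply Lemma 3.1 with $\sigma_n=\sigma'$, $z^n=b$ and $\tau_n=L(X_0)$. The resulting $\lambda$-policy guarantees $b$. Let $\tau$ be its hitting time of $G$.

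By (3.3) and the conditional Borel–Cantelli lemma, $\sum_nu(X_{T_n})<\infty$ a.s. on $\{\tau=\infty\}$. By (3.2), $u(X_{t\wedge\tau})$ is a bounded supermartingale, so it converges. Therefore $u(X_t)\to0$ a.s. on $\{\tau=\infty\}$. On the other hand, $u(X_t)>0$ for all $t$ a.s. Assumption 1(a), applied to $m=1/u$ (with $m=0$ where $u=0$), now gives $P(\tau=\infty)=0$. ∎

**Lemma 3.3.** Let $\lambda$ be viable and guarantee $b$. Up to null sets, $\lambda$ has finitely many minimal absorbing sets, and every absorbing set contains one of them.

*Proof.* By (F1) and Assumption 1(b), there is no infinite sequence of disjoint absorbing sets. Distinct minimal sets are disjoint up to null sets, so they are finite in number.

Every absorbing set contains an absorbing set $B$ which does not contain two disjoint absorbing sets. Otherwise repeated splitting would produce an infinite disjoint sequence. Replacing $\lambda$ by $\lambda_B$, we may assume that any two absorbing sets have an absorbing intersection.

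Let $\delta$ be the infimum of the measures of absorbing sets. Choose decreasing absorbing sets $B_n$ with $\hat\lambda(B_n)\to\delta$. If $\delta>0$, then $\bigcap_nB_n$ is minimal.

Suppose $\delta=0$. By Lemma 3.2, some $\lambda$-policy reaches $B_n$ at an a.s. finite time $\tau_n$. Continue it from that time with a $\lambda$-policy guaranteeing $b$, and call the result $\sigma_n$. Lemma 3.1 gives a $\lambda$-policy that guarantees $b$ and enters every $B_n$. By (F1) it then stays in each of them. Let $m=\sum_n1_{B_n}$, with $m=0$ on the null set $\bigcap_nB_n$. Then $m(X_t)\to\infty$ a.s., contrary to Assumption 1(a). ∎

Let $\Lambda$ be the set of irreducible measures that guarantee $b$. Two of them are *linked* if their marginals on $S$ are not mutually singular. Finite chains of links divide $\Lambda$ into equivalence classes. By Assumption 1(b) there are finitely many classes, say $\Lambda_1,\dots,\Lambda_N$. Put

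$$Z_j=\{z\le b:\text{ some }\lambda\in\Lambda_j\text{ guarantees }z\}.$$

**Lemma 3.4.**

(i) For any sequence $\lambda_n\in\Lambda_j$ there is $\lambda\in\Lambda_j$ with $\lambda_n\ll\lambda$ for all $n$.

(ii) If $\lambda',\lambda\in\Lambda$ and $\lambda'\ll\lambda$, then $\lambda$ guarantees everything that $\lambda'$ does.

(iii) $Z_j$ is closed in $[-\infty,\infty]^{k+1}$.

*Proof.* (i) Enlarge the sequence by the finite chains joining its members to $\lambda_1$, and put $\lambda=\sum_{n\ge1}2^{-n}\lambda_n$. This measure is viable. A $\lambda$-absorbing set has $\hat\lambda_n$-measure $0$ or $1$ for each $n$, and linked measures give it the same value. So $\lambda$ is irreducible.

Up to a null set, partition $S$ into Borel sets $S_n$ with $\hat\lambda\ll\hat\lambda_n$ on $S_n$. If $X_0\in S_n$, use a $\lambda_n$-policy guaranteeing $b$. This shows that $\lambda$ guarantees $b$. Since $\lambda$ is linked to $\lambda_1$, it lies in $\Lambda_j$.

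(ii) Use Lemma 3.2 to reach $G=\{d\hat\lambda'/d\hat\lambda>0\}$. The state on arrival has a law $\ll\hat\lambda'$. From there, start the $\lambda'$-policy that gives the guarantee.

(iii) Let $z^n\in Z_j$ converge to $z$. By (i) and (ii), a single $\lambda\in\Lambda_j$ guarantees every $z^n$. Apply Lemma 3.1 to the coordinatewise suprema $\sup_{l\ge n}z^l$, with $\tau_n=0$. ∎

For an initial distribution $\nu$, let $Z(\nu)$ be the set of $z\le b$ guaranteed by $(\nu,\pi)$ for some $\pi$.

**Theorem 3.1.** Under Assumption 1, every $Z(\nu)$ is a union of sets of the form $\bigcap_{j\in J}Z_j$, where $\emptyset\ne J\subset\{1,\dots,N\}$. Moreover,

$$\bigcup_\nu Z(\nu)=Z_1\cup\dots\cup Z_N .$$

In particular, all these sets are closed.

*Proof.* Let $(\nu,\pi)$ guarantee $z\le b$, and let $\lambda$ be its occupation measure. By (F3) and Lemma 3.3, $\lambda$ has finitely many minimal absorbing sets $H_1,\dots,H_n$, which we take disjoint. By (F1), each $\lambda_{H_l}$ belongs to some class $\Lambda_{j(l)}$ and guarantees $z$. So $z\in\bigcap_{j\in J}Z_j$ for $J=\{j(1),\dots,j(n)\}$.

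We show that this whole intersection lies in $Z(\nu)$. Let $z'$ belong to it. By Lemma 3.4 there are $\lambda^l\in\Lambda_{j(l)}$ with $\lambda_{H_l}\ll\lambda^l$, and $\lambda^l$-policies $\sigma^l$ guaranteeing $z'$ from $\hat\lambda^l$. By Lemmas 3.2 and 3.3, some $\lambda$-policy reaches $\bigcup_lH_l$ a.s. from $\nu\ll\hat\lambda$. On arrival in $H_l$, start $\sigma^l$. On that event the state has a law $\ll\hat\lambda^l$, so the resulting policy guarantees $z'$ from $\nu$.

This proves the first assertion and the inclusion $\subset$ in the second. The reverse inclusion follows from the definition of $Z_j$. ∎

**Corollary 3.1.** Let Assumption 1 hold for $b=(b_0,\alpha)$, and suppose that some pair guarantees $b$. Put $v_j=\max\{v:(-v,\alpha)\in Z_j\}$.

(i) A constrained optimal pair exists, and its value is $\max_jv_j$.

(ii) For every $\nu$ from which $b$ can be guaranteed, an optimal policy exists for the problem with $\nu$ fixed. Its value is one of $v_1,\dots,v_N$.

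*Proof.* The set $Z_j$ is compact and contains $b$, so $v_j$ exists. Also, $(-v,\alpha)\in Z_j$ exactly when $-b_0\le v\le v_j$. Feasible pairs that do not guarantee $b$ have $R<-b_0$ and may be ignored. By Theorem 3.1, the value in (ii) is attained, and is a maximum of numbers $\min_{j\in J}v_j$. Part (i) follows in the same way. ∎

We now give two conditions that imply Assumption 1.

**(C1)** For each $\Phi\in T(A|S)$ there are a finite measure $\varphi$ on $S$ and $\varepsilon>0$ such that $P^\Phi_x(X_t\in B\text{ for all }t)=0$ whenever $x\in S$ and $\varphi(B)\le\varepsilon$.

**(C2)** There are an index $i$, a real number $\beta>b_i$, a finite measure $\varphi$ on $S$ and $\varepsilon>0$ such that $Q(B|x,a)\le1-\varepsilon$ whenever $c_i(x,a)\le\beta$, $x\in B$ and $\varphi(B)\le\varepsilon$.

Recall that a kernel $P$ satisfies the *Doeblin condition* if, for some finite measure $\varphi$, some $n\ge1$ and some $\varepsilon>0$,

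$$\varphi(B)\le\varepsilon\ \Longrightarrow\ \sup_xP^n(x,B)\le1-\varepsilon .$$

A Doeblin kernel has the property in (C1). So does a Harris recurrent kernel, positive or null: take an irreducibility probability for $\varphi$, and $\varepsilon=1/2$.

**Proposition 3.1.** Condition (C1) implies Assumption 1 for every $b$. Condition (C2) implies it for the given $b$.

*Proof.* Given infinitely many mutually singular pairs with occupation measures $\lambda_n$, there are disjoint Borel sets $D_n$ with $\hat\lambda_n(D_n)=1$. Every finite measure $\varphi$ satisfies $\varphi(D_n)\to0$. It also satisfies $\varphi(m>n)\to0$ for every Borel $m:S\to[0,\infty)$.

Assume (C2). Under a pair guaranteeing $b$, we have $c_i(X_t,\Delta_t)\le\beta$ infinitely often a.s. By the conditional Borel–Cantelli lemma, the process is infinitely often outside any given $B$ with $\varphi(B)\le\varepsilon$. The choice $B=\{m>n\}$ gives (a). The choice $B=D_n$ gives (b), since the $n$th pair never leaves $D_n$.

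Assume (C1). For (b), take $\Phi=\Phi_{\lambda_n}$ on $D_n$ and $\Phi=f_0$ elsewhere. Started from $\hat\lambda_n$, this chain never leaves $D_n$, which contradicts (C1) for large $n$.

For (a), suppose that $m(X_t)\to\infty$ with positive probability under some $(\nu,\pi)$. By Egorov's theorem there are constants $0\le d_t\uparrow\infty$ with

$$p=P^\pi_\nu\big(m(X_t)\ge d_t\text{ for all }t\big)>0 .$$

Let $\tau$ be the first $t$ with $m(X_t)<d_t$, and put

$$\eta=E^\pi_\nu\sum_{t<\tau}\delta_{(X_t,\Delta_t)},\qquad\kappa=P^\pi_\nu(\tau<\infty,\ X_\tau\in\cdot),\qquad\xi=\hat\eta+\kappa .$$

Then $\xi(m\le n)<\infty$ for each $n$, $\kappa(S)=1-p$, and $\xi=\nu+\eta Q$. With $\Phi=\Phi_\eta$ and $s=d\hat\eta/d\xi$, the last equation reads $\xi=\nu+(s\xi)P_\Phi$.

Run the chain $P_\Phi$ from $\nu$, and kill it with probability $1-s(x)$ at each visit to $x$. Iterating the equation for $\xi$ shows that the expected number of visits to any set, up to and including the killing time, is at most its $\xi$-measure. So the probability of being killed is at most $\int(1-s)\,d\xi=1-p$. On survival, each set $\{m\le n\}$ is a.s. visited finitely often. Hence $P^\Phi_\nu(m(X_t)\to\infty)\ge p$. By the Markov property, this contradicts (C1) for $B=\{m>n\}$ with $n$ large. ∎

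**Corollary 3.2.** Suppose that one of the following holds.

(i) For each $\Phi\in T(A|S)$, the kernel $P_\Phi$ is Doeblin or Harris recurrent.

(ii) For some $i\ge1$ and $\beta>\alpha_i$, the set $\{c_i\le\beta\}$ involves only finitely many states.

(iii) For some $i\ge1$ and $\beta>\alpha_i$, the set $\{c_i\le\beta\}$ lies in a compact set $C\subset\Gamma$ on which $Q(B|\cdot)$ is continuous for every Borel $B$.

If $U_\alpha\neq\emptyset$, then a constrained optimal pair exists. An optimal policy also exists for every $\nu$ that admits a feasible policy.

*Proof.* Take $b=(\infty,\alpha)$. Case (i) gives (C1). In case (ii), (C2) holds vacuously with $\varepsilon=1/2$ and $\varphi$ the counting measure on those states.

In case (iii), let $\varphi=\sum_n2^{-n}Q(\cdot|y_n)$, where $(y_n)$ is dense in $C$. If (C2) failed, there would be sets $B_n$ with $\varphi(B_n)\le2^{-n}$ and $\sup_CQ(B_n|\cdot)>1/2$. The sets $B_n'=\bigcup_{l\ge n}B_l$ decrease to a $\varphi$-null set $B$. By continuity, $Q(B|\cdot)=0$ on $C$. Dini's theorem gives $\sup_CQ(B_n'|\cdot)\to0$, a contradiction.

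Now apply Proposition 3.1 and Corollary 3.1. ∎

For instance, case (iii) covers $X_{t+1}=F(X_t,\Delta_t)+\zeta_t$ on Euclidean spaces, with $F$ continuous, independent identically distributed nondegenerate Gaussian noise $\zeta_t$, and $c_1=|x|^2+|a|^2$. The reward and the other costs may be any real Borel functions.

We do not claim that Assumption 1 is necessary. The following uncontrolled examples show that neither part can be omitted.

**Example 3.1.** Let $S=[0,1]\times\{0,1\}$. From $(s,e)$ move to $(s,1-e)$ with probability $s$, and otherwise stay. Put $r=(1-s)e$, $c_1=e$ and $\alpha_1=1/2$. This model is compact and continuous, and (a) holds. For $s>0$ the average reward is $(1-s)/2$ and the average cost is $1/2$. The state $(0,1)$ is infeasible, and $(0,0)$ earns nothing. The supremum $1/2$ is not attained.

**Example 3.2.** Let $S=\{1,2,\dots\}^2$ and $k=0$. From $(n,l)$ move to $(n+1,1)$ with probability $2^{-l}$, and otherwise to $(n,l+1)$. Put $r(n,l)=1-1/n$. No two pairs are singular, so (b) holds. With positive probability the first coordinate never changes. Hence $R<1$ for every pair, while the supremum is $1$.

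To connect Problem (A) with linear programming, we assume the following for the rest of the report.

**Assumption 2.** The function $c$ is bounded, and $P_\Phi$ satisfies the Doeblin condition for every $\Phi\in T(A|S)$.

From now on $b=(\infty,\dots,\infty)$. Assumption 1 holds by Proposition 3.1, and $\Lambda$ consists of all irreducible measures. In particular, the classes $\Lambda_j$ do not depend on $c$ or $\alpha$.

Write $\bar P_L=L^{-1}\sum_{t<L}P^t$. We use the following classical theorem ([5, Chapter V, §5], [15]).

**(D)** If $P$ is Doeblin, there are finitely many disjoint sets $E_l$, with $P(x,E_l)=1$ on $E_l$, and invariant probabilities $\theta_l$ carried by $E_l$. As $L\to\infty$, the measure $\bar P_L(x,\cdot)$ converges in norm, uniformly in $x$, to a convex combination $P^*(x,\cdot)$ of the $\theta_l$.

Let $M=\{\mu:\mu\text{ is a probability on }\Gamma,\ \mu Q=\hat\mu\}$, and put

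$$M_j=\{\mu\in M:\mu\ll\lambda\text{ for some }\lambda\in\Lambda_j\},\qquad K_j=\overline{\{(c,\mu):\mu\in M_j\}}\subset\mathbb R^{k+1}.$$

By Lemma 3.4(i), $M_j$ is convex. So $K_j$ is compact and convex.

**Lemma 3.5.**

(i) Let $\lambda\in\Lambda_j$ and $P=P_{\Phi_\lambda}$. There is a $P$-invariant probability $\theta$, equivalent to $\hat\lambda$, such that

$$\delta_L:=\sup_{\nu\ll\hat\lambda}\|\nu\bar P_L-\theta\|\to0,$$

where $\nu$ ranges over probabilities. In particular, $\mu_\lambda:=\theta\times\Phi_\lambda$ is equivalent to $\lambda$ and lies in $M_j\cap\Lambda_j$.

(ii) Every $\mu\in M$ is a convex combination of the measures $\mu_H\in M\cap\Lambda$, where $H$ runs over its minimal absorbing sets.

(iii) If $\mu\in M\cap\Lambda$, then $(\hat\mu,\Phi_\mu)$ guarantees $(c,\mu)$.

*Proof.* (i) If $\nu\ll\hat\lambda$, then $\nu P^*\ll\hat\lambda$. If $\theta_l$ has positive weight in $\nu P^*$, then $E_l$ is $\lambda$-absorbing, so $\hat\lambda(E_l)=1$. Only one $l$ can have this property; put $\theta=\theta_l$. Then (D) gives $\delta_L\to0$. By invariance, $\{d\theta/d\hat\lambda>0\}$ is $\lambda$-absorbing, so $\theta$ is equivalent to $\hat\lambda$.

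(ii) If $H$ is $\mu$-absorbing, then $\mu Q(H)=\hat\mu(H)$ shows that no mass enters $H$ from outside. So $\mu_H\in M$, and $S\setminus H$ is absorbing or null. By Lemma 3.3, the complement of the union of the minimal sets is therefore null.

(iii) Irreducibility says that the stationary chain is ergodic. Apply Birkhoff's theorem. ∎

Consider the programs

$$\mathrm{LP}_j:\quad\text{maximize }(r,\mu)\quad\text{subject to}\quad\mu\in M_j,\ \ (c_i,\mu)\le\alpha_i\ \ (i=1,\dots,k).$$

The program $\mathrm{LP}^*$ of [10] is the same with $M$ in place of $M_j$.

**Theorem 3.2.** Under Assumption 2,

$$Z_j=\{z:z\ge y\text{ for some }y\in K_j\}.$$

Consequently, Problem (A) is feasible exactly when some $y\in\bigcup_jK_j$ satisfies $y_i\le\alpha_i$ for $i=1,\dots,k$. Its optimal value is then the maximum of $-y_0$ over these $y$.

*Proof.* Let $\mu\in M_j$, say $\mu\ll\lambda\in\Lambda_j$. For $0<\varepsilon<1$, the measure $\mu^\varepsilon=(1-\varepsilon)\mu+\varepsilon\mu_\lambda$ lies in $M$ and is equivalent to $\lambda$. By Lemma 3.5(iii), $(c,\mu^\varepsilon)\in Z_j$. Since $Z_j$ is closed, $K_j\subset Z_j$. This gives the inclusion $\supset$.

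Conversely, let $\lambda\in\Lambda_j$, and let the $\lambda$-policy $\sigma$ guarantee $z$ from $\hat\lambda$. Take $\theta$ and $\delta_L$ from Lemma 3.5. Fix $T$, and fix $L$ with $\delta_L<1$. Starting from $\nu\ll\hat\lambda$, run $\sigma$ for $T$ steps. Then run $\Phi_\lambda$ for an independent number of steps, uniform on $\{0,\dots,L-1\}$.

Let $F\nu$ be the law of the final state. Let $\zeta_\nu$ be the expected counting measure of the state-action pairs used. Then

$$\zeta_\nu\ll\lambda,\qquad\hat\zeta_\nu+F\nu=\nu+\zeta_\nu Q,\qquad\|F\nu-\theta\|\le\delta_L .$$

For two initial laws $\nu,\nu'\ll\hat\lambda$, the laws of $X_T$ differ by $s(\nu_+-\nu_-)$, where $\nu_\pm\ll\hat\lambda$ are probabilities and $s\le\|\nu-\nu'\|/2$. Hence $\|F\nu-F\nu'\|\le\delta_L\|\nu-\nu'\|$. The probabilities $\ll\hat\lambda$ form a complete metric space, so $F$ has a fixed point $\nu_*$.

Normalizing $\zeta_{\nu_*}$ gives a measure $\mu\in M_j$. Since $\|\nu_*-\theta\|\le\delta_L$,

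$$(c_i,\mu)\le E^\sigma_\theta\tilde C^i_T+\|c_i\|_\infty\,(\delta_L+2L/T)\qquad(i=0,\dots,k).$$

Fatou's lemma gives $\limsup_TE^\sigma_\theta\tilde C^i_T\le z_i$. Let $T\to\infty$ and then $L\to\infty$. By compactness of $K_j$, some $y\in K_j$ satisfies $y\le z$.

The last assertions follow from Theorem 3.1. ∎

## 4. Switching policies

Let $f_1,\dots,f_l$ be nonrandomized stationary policies, and let $p_1,\dots,p_l>0$ have sum one. The associated *$l$-switching policy* proceeds in rounds $n=1,2,\dots$. In round $n$ it uses $f_1$ for $\lfloor np_1\rfloor$ steps, then $f_2$ for $\lfloor np_2\rfloor$ steps, and so on. It is a nonrandomized Markov policy.

We now add the topological hypotheses of [10].

**Assumption 3.** The spaces $S$ and $\Gamma$ are compact, $c$ is continuous, and $Q$ is weakly continuous.

**Theorem 4.1.** Under Assumptions 2 and 3, each $M_j$ is weakly compact. Problem (A) is feasible exactly when some $\mathrm{LP}_j$ is feasible, and its value is then the largest of the values of these programs. In that case there is a constrained optimal pair $(\delta_x,\pi)$ in which $\pi$ is an $l$-switching policy with $l\le k+1$.

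We prove the theorem after three lemmas.

**Lemma 4.1.** $M_j$ is weakly compact.

*Proof.* Let $\mu_n\in M_j$ converge weakly to $\mu$. By weak continuity of $Q$, $\mu\in M$. Choose $\lambda\in\Lambda_j$ with $\mu_n\ll\lambda$ for all $n$. By Lemmas 3.4(i) and 3.5(ii), it suffices to show that $\mu_H$ is linked to $\lambda$ for every minimal $\mu$-absorbing set $H$.

Suppose this fails for some $H$. After removing a $\hat\mu$-null set, we have $\hat\lambda(H)=0$. For Borel $g:S\to[0,1]$ put

$$W(g,\mu')=\iint|g(y)-g(x)|\,Q(dy|x,a)\,\mu'(d(x,a)).$$

Under $\mu$, no mass enters or leaves $H$. Therefore $W(g,\mu)\le2\int|g-1_H|\,d\hat\mu$. For continuous $g$, the map $W(g,\cdot)$ is weakly continuous.

We construct probabilities $\rho_l\ll\lambda$ and open sets $O_l$ such that

$$\hat\rho_l(O_l)=1,\qquad\hat\rho_{l'}(O_l)\le2^{-l}\ \ (l'<l),\qquad\|\rho_lQ-\hat\rho_l\|\le2^{-l}.\tag{4.1}$$

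Suppose $\rho_1,\dots,\rho_{l-1}$ are given. Take a compact $C\subset H$ with $\hat\mu(H\setminus C)$ small. Put $g=(1-\operatorname{dist}(\cdot,C)/s)^+$ and $O_l=\{g>0\}$. Since $\hat\rho_{l'}(C)=0$ for $l'<l$, for small $s>0$ the middle condition in (4.1) holds, and also $W(g,\mu)<2^{-l}(g,\hat\mu)$.

Choose $n$ with $W(g,\mu_n)<2^{-l}(g,\hat\mu_n)$, and put $\rho_l=g\mu_n/(g,\hat\mu_n)$. For $|h|\le1$, invariance of $\mu_n$ gives

$$(g,\hat\mu_n)\,(h,\rho_lQ-\hat\rho_l)=\iint\big(g(x)-g(y)\big)h(y)\,Q(dy|x,a)\,\mu_n(d(x,a)).$$

This proves the last condition in (4.1).

The sets $B_l=O_l\setminus\bigcup_{l'>l}O_{l'}$ are disjoint, and $\hat\rho_l(B_l)\ge1-2^{-l}$. Let $\Phi=\Phi_{\rho_l}$ on $B_l$ and $\Phi=f_0$ elsewhere. Then $\|\hat\rho_lP_\Phi-\hat\rho_l\|\le3\cdot2^{-l}$. Hence $\hat\rho_lP^t_\Phi(B_l)\to1$ as $l\to\infty$, for each fixed $t$. Since $\varphi(B_l)\to0$ for every finite measure $\varphi$, the kernel $P_\Phi$ is not Doeblin. This contradicts Assumption 2. ∎

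It follows that $K_j=\{(c,\mu):\mu\in M_j\}$.

**Lemma 4.2.** For each extreme point $z$ of $K_j$, there are $\mu\in M_j\cap\Lambda_j$ and a bounded Borel $h:S\to\mathbb R^{k+1}$ such that

$$c(x,a)+Qh(x,a)-h(x)=z\quad\mu\text{-a.e.}\tag{4.2}$$

*Proof.* Take $\mu\in M_j$ with $(c,\mu)=z$. Its components in Lemma 3.5(ii) belong to $M_j\cap\Lambda_j$. By extremality they also give $z$, so we may assume $\mu\in\Lambda_j$.

Let $P=P_{\Phi_\mu}$. By Lemma 3.5(i), for large $L$ the operator $\bar P_L$ has norm less than one on the mean-zero functions in $L^\infty(\hat\mu)$. So $I-\bar P_L$ is invertible on that space. It equals $I-P$ times a polynomial in $P$, so $I-P$ maps the space onto itself. Thus there is a bounded Borel $h$ such that $w=c+Qh-h-z$ satisfies

$$\int w(x,a)\,\Phi_\mu(da|x)=0\quad\hat\mu\text{-a.e.}\tag{4.3}$$

Let $V$ be the smallest linear subspace of $\mathbb R^{k+1}$ containing $w$ $\mu$-a.e., and suppose $V\ne\{0\}$. As $z$ is extreme, $0$ is not interior to $(K_j-z)\cap V$ relative to $V$. So some nonzero $e\in V$ satisfies $e\cdot y\le0$ on that convex set. By minimality of $V$, the function $e\cdot w$ is not a.e. zero.

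For small $\varepsilon>0$, (4.3) shows that $\lambda=(1+\varepsilon\,e\cdot w)\mu$ is a probability equivalent to $\mu$, with marginal $\hat\mu$. So $\lambda\in\Lambda_j$. Take $\mu_\lambda=\theta\times\Phi_\lambda\in M_j$ from Lemma 3.5. By invariance, $y:=(c,\mu_\lambda)-z=(w,\mu_\lambda)$, and this vector lies in $(K_j-z)\cap V$. But (4.3) gives

$$e\cdot y=\varepsilon\int\theta(dx)\int(e\cdot w)^2\,\Phi_\mu(da|x)>0,$$

a contradiction. Hence $w=0$ $\mu$-a.e. ∎

We shall use the selection theorem of Blackwell and Ryll-Nardzewski [3]. It states that if a Borel subset of $S\times A$ has sections of positive measure under a stochastic kernel, then it contains the graph of a Borel map.

**Lemma 4.3.** Let $z^1,\dots,z^l$ be extreme points of $K_j$. There are a nonempty Borel set $D$ and nonrandomized stationary policies $f_1,\dots,f_l$ such that, for each $s$, $Q(D|x,f_s(x))=1$ on $D$ and

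$$\sup_{x\in D}\Big|\frac1TE^{f_s}_x\sum_{t<T}c(X_t,\Delta_t)-z^s\Big|\to0\qquad(T\to\infty).\tag{4.4}$$

*Proof.* Take $\mu_s,h_s$ from Lemma 4.2, and $\lambda\in\Lambda_j$ with $\mu_s\ll\lambda$ for all $s$. Put $H_s=\{d\hat\mu_s/d\hat\lambda>0\}$. Let $\Phi_s=\Phi_{\mu_s}$ on $H_s$ and $\Phi_s=\Phi_\lambda$ elsewhere. Then $\hat\lambda\times\Phi_s\ll\lambda$. For $\hat\lambda$-a.e. $x$ the following hold for all $s$.

1. If $x\in H_s$, then $\Phi_s(\cdot|x)$-a.e. action satisfies $Q(H_s|x,a)=1$ and the equation (4.2) for $h_s,z^s$.
2. Under $\Phi_s$, the set $H_s$ is reached from $x$ with positive probability.

For property 2, note that the exceptional set is disjoint from $H_s$ and is $\lambda$-absorbing or null. Since $\lambda$ is irreducible, it is null.

Let $D^0$ be the Borel set where both properties hold for all $s$. Put

$$D^{n+1}=\{x\in D^n:P_{\Phi_s}(x,D^n)=1\text{ for all }s\},\qquad D=\bigcap_nD^n .$$

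Then $\hat\lambda(D)=1$, and $P_{\Phi_s}(x,D)=1$ on $D$.

Fix $s$. Let $G_0=H_s\cap D$ and $G_{n+1}=G_n\cup\{x\in D:P_{\Phi_s}(x,G_n)>0\}$. By property 2, these sets exhaust $D$. The selection theorem, applied with the kernel $\Phi_s$, gives a Borel $f_s$ with the following properties.

* On $G_0$, the action $f_s(x)$ satisfies (4.2) for $h_s,z^s$, and $Q(G_0|x,f_s(x))=1$.
* On $G_{n+1}\setminus G_n$, we have $Q(D|x,f_s(x))=1$ and $Q(G_n|x,f_s(x))>0$.

Put $f_s=f_0$ outside $D$.

Under $f_s$, the set $G_0$ is never left and is accessible from every point of $D$. So an invariant probability carried by $D$ is carried by $G_0$. By (4.2), it gives $c(\cdot,f_s(\cdot))$ the integral $z^s$. Applying (D) to $P_{f_s}$ yields (4.4). ∎

*Proof of Theorem 4.1.* The assertions about $M_j$ and $\mathrm{LP}_j$ follow from Lemma 4.1 and Theorem 3.2.

Let $y^*\in K_j$ be optimal in Theorem 3.2. It is not an interior point of $K_j$ in $\mathbb R^{k+1}$, since otherwise $y^*_0$ could be lowered with the other coordinates fixed. So it lies in a face of dimension at most $k$. By the theorems of Minkowski and Carathéodory,

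$$y^*=\sum_{s=1}^lp_sz^s,$$

where $l\le k+1$, the weights $p_s$ are positive with sum one, and the $z^s$ are extreme points of $K_j$.

Take $D$ and $f_1,\dots,f_l$ from Lemma 4.3, and run the switching policy from any $x\in D$. The process stays in $D$. Let $Y_n$ be the sum of $c(X_t,\Delta_t)$ over round $n$. Then $|Y_n|=O(n)$. By (4.4), its conditional mean given the history at the start of the round is $ny^*+o(n)$, uniformly. Since $\sum_nn^2/n^4<\infty$, the strong law for martingale differences gives

$$n^{-2}(Y_1+\dots+Y_n)\to y^*/2\quad\text{a.s.}$$

The first $n$ rounds take $n^2/2+O(n)$ steps, and round $n$ takes at most $n$ steps. Hence $\tilde C^i_T\to y^*_i$ a.s. for every $i$, and the pair is optimal. ∎

The bound $k+1$ cannot be lowered. Take one state and actions $0,\dots,k$, with $r=1_{\{a\ne0\}}$, $c_i=1_{\{a=i\}}$ and $\alpha_i=1/(k+1)$. An optimal policy must use every action with frequency $1/(k+1)$.

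Finally, we identify when the single program of [10] suffices.

**Corollary 4.1.** Under Assumptions 2 and 3, Problem (A) and $\mathrm{LP}^*$ agree in feasibility and value for all $k$, all continuous $c$ and all $\alpha$ if and only if $N=1$.

*Proof.* If $N=1$, then $M=M_1$ by Lemma 3.5(ii), and Theorem 4.1 applies.

If $N\ge2$, take $\mu_1\in M\cap\Lambda_1$ and $\mu_2\in M\cap\Lambda_2$, and put $\mu=(\mu_1+\mu_2)/2$. An irreducible measure dominating $\mu$ would be linked to both $\mu_1$ and $\mu_2$. So $\mu$ belongs to no $M_j$. By Lemma 4.1 and the separation theorem, there are continuous functions $c_j$ with

$$\alpha_j:=(c_j,\mu)<\min_{\mu'\in M_j}(c_j,\mu')\qquad(j=1,\dots,N).$$

With these $N$ constraints, $\mathrm{LP}^*$ is feasible and no $\mathrm{LP}_j$ is. ∎

If every $P_\Phi$ has one ergodic class, as assumed in [10], then every $\mu\in M$ is irreducible by Lemma 3.5(ii). The midpoint used in the last proof is not irreducible, so $N=1$. By Lemma 3.5(iii), an optimal solution $\mu$ of $\mathrm{LP}^*$ then gives the optimal pair $(\hat\mu,\Phi_\mu)$. This recovers the existence theorem of [10].

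## Bibliography

[1] Altman E. and Shwartz A. *Time-sharing policies for controlled Markov chains*, Oper. Res. 41 (1993), 1116–1124.

[2] Bather J. *Optimal decision procedures for finite Markov chains. Part III: General convex systems*, Adv. Appl. Prob. 5 (1973), 541–553.

[3] Blackwell D. and Ryll-Nardzewski C. *Non-existence of everywhere proper conditional distributions*, Ann. Math. Statist. 34 (1963), 223–225.

[4] Brázdil T., Brožek V., Chatterjee K., Forejt V. and Kučera A. *Markov decision processes with multiple long-run average objectives*, Log. Methods Comput. Sci. 10 (2014); arXiv:1104.3489.

[5] Doob J.L. *Stochastic Processes*, Wiley, New York, 1953.

[6] Feinberg E.A., Jaśkiewicz A. and Nowak A.S. *Constrained discounted Markov decision processes with Borel state spaces*, Automatica 111 (2020); arXiv:1806.00190.

[7] González-Hernández J. and Villarreal C.E. *Optimal policies for constrained average-cost Markov decision processes*, TOP 19 (2011), 107–120.

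[8] Hernández-Lerma O., González-Hernández J. and López-Martínez R.R. *Constrained average cost Markov control processes in Borel spaces*, SIAM J. Control Optim. 42 (2003), 442–468.

[9] Kiefer S., Mayr R., Shirmohammadi M. and Totzke P. *Transience in countable MDPs*, CONCUR 2021; arXiv:2012.13739.

[10] Kurano M. and Huang Y. *Constrained Markov decision processes: the average case*, RIMS Kôkyûroku 864 (1994), 1–8.

[11] Kurano M., Nakagami J. and Huang Y. *Constrained Markov decision processes with compact state and action spaces: the average case*, Optimization 48 (2000), 255–269.

[12] Mendoza-Pérez A.F. and Hernández-Lerma O. *Markov control processes with pathwise constraints*, Math. Methods Oper. Res. 71 (2010), 477–502.

[13] Ross K.W. *Randomized and past-dependent policies for Markov decision processes with multiple constraints*, Oper. Res. 37 (1989), 474–477.

[14] Ross K.W. and Varadarajan R. *Multichain Markov decision processes with a sample path constraint: a decomposition approach*, Math. Oper. Res. 16 (1991), 195–207.

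[15] Yosida K. and Kakutani S. *Operator-theoretical treatment of Markoff's process and mean ergodic theorem*, Ann. of Math. 42 (1941), 188–228.

[16] Yu H. *On linear programming for constrained and unconstrained average-cost Markov decision processes with countable action spaces and strictly unbounded costs*, arXiv:1905.12095.
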